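# Curvature Does Not Reduce the Noise Term of Heavy-Tailed Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggarwal (2026a) determined the minimax dynamic regret for convex losses observed through stochastic subgradients whose noise has unconditional $p$-th moment at most $\sigma^p$. With diameter $D$, path-length budget $P$, and $\Lambda=1+P/D$, the noise costs $\sigma DT^{1/p}\Lambda^{1-1/p}$. We prove that strong convexity leaves this term unchanged. For $\mu$-strongly convex losses with subgradients bounded by $G\ge\mu D$, every $p>1$, and every $P\ge D$, the minimax regret is of order
$$
\min\Bigl\{\min\bigl\{\Gamma D\sqrt{T\Lambda},\ \Gamma^{4/3}\mu^{-1/3}T^{1/3}(D\Lambda)^{2/3}\bigr\}+\sigma DT^{1/p}\Lambda^{1-1/p},\ GDT\Bigr\},
$$
where $\Gamma=G$ for $p\le2$ and $\Gamma=G+\sigma$ for $p>2$. The bounds match on every compact convex domain, with no logarithmic or dimension factor. Thus curvature does not improve the exponent when $p\le2$, and the exact-gradient rate $T^{1/3}P^{2/3}$ needs exactly three moments. Adapting to the path length, including $P=0$, acquires a polynomial price: at $p=2$, logarithmic static regret forces regret $\Omega(T/\log T)$ against one switch. An appendix finds the minimax rate for comparators of bounded speed, which changes form at $p=3/2$.

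## 1 Introduction

Dynamic regret compares an online learner with a moving sequence of decisions (Zinkevich, 2003). Curvature of the losses ordinarily makes this comparison easier, and heavy-tailed gradient noise makes it harder. This paper determines how much of the benefit of curvature survives the noise.

We use the model of Aggarwal (2026a). The losses are fixed in advance on a compact convex set of diameter $D$. Each round reveals one conditionally unbiased subgradient, whose noise obeys $\mathbb E\|\epsilon_t\|^p\le\sigma^p$. This bound is unconditional, so the noise may arrive in bursts. For convex losses and $p\in(1,2]$, that paper shows that the minimax regret is of order
$$
\min\bigl\{GD\sqrt{T\Lambda}+\sigma DT^{1/p}\Lambda^{1-1/p},\ GDT\bigr\},\tag{1.1}
$$
and that a single algorithm attains it for all $P\ge0$.

Two special cases suggest that strong convexity should improve both terms. With exact gradients it lowers $\sqrt{T\Lambda}$ to $\widetilde O(T^{1/3}\Lambda^{2/3})$ (Baby and Wang, 2021, 2022). With heavy-tailed noise and a fixed comparator it lowers $T^{1/p}$ to $O(T^{2-p}+\log T)$ (Liu, 2025). We show that the second improvement vanishes as soon as the comparator may cross the domain once.

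**Contributions.** In this summary $G,\sigma,\mu,D$ are fixed and positive.

- *The minimax rate.* Theorem 6.3 shows that the noise term of (1.1) is necessary even if every loss is one of two known quadratics and the law of the noise is known. With a new algorithm, Theorem 6.1 then determines the minimax regret in all parameters. Its dependence on $T$ and $\Lambda\ge2$ is
$$
T^{1/q}\Lambda^{1-1/q},\qquad q=\min\{p,3\}.\tag{1.2}
$$
In particular, for $p\le2$ and $P\ge D$, Aggarwal's algorithm is already rate-optimal for strongly convex losses.
- *The price of an unknown path length.* Theorem 6.5 gives a trade-off between static regret and regret against one switch. Gradient descent attains it for $p\le2$. Every learner misses one of the two minimax rates by a factor $T^{(1-1/p)^2}$ when $p<2$, and by $T^{1/4}/\sqrt{\log T}$ when $p=2$.
- *The source of the obstruction.* Curvature helps again if the moment bound is conditional (Remark 5.5) or if the comparator cannot jump (Theorem C.1).

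**Technical novelty.** The lower bound for (1.1) hides a small slope for about $T/\Lambda$ rounds. Under curvature a small slope barely moves the minimizer, so a different construction is needed. We keep the slope of order $G$ and spend the noise budget of $T/\Lambda$ rounds on one random slot of length $M\approx(\sigma/G)(T/\Lambda)^{1/p}$. In that slot the oracle imitates a switch of the loss. A real switch is equally likely to occur there, so the learner pays order $GDM$ whether it follows or waits.

The matching algorithm plays a moving center plus a small correction. Strong convexity pays for the motion of the center. When the observations become volatile, the center returns to an average of older plays. The cost of a volatile block then multiplies only the comparator's movement near that block. That movement is deterministic, which is what allows three moments to suffice.

*Table 1. Rates for fixed positive problem constants. Moving comparators have $P\ge D$.*

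| Result | Losses | Noise | Comparator | Regret |
|---|---|---|---|---|
| Aggarwal (2026a) | convex | $p\le2$ | moving | $\Theta(T^{1/p}\Lambda^{1-1/p})$ |
| Liu (2025) | strongly convex | $p\le2$ | fixed | $O(T^{2-p}+\log T)$ |
| Baby and Wang (2022) | strongly convex | none | moving | $\widetilde\Theta(T^{1/3}\Lambda^{2/3})$ |
| **Theorem 6.1** | strongly convex | $p>1$ | moving | $\Theta(T^{1/q}\Lambda^{1-1/q})$ |
| **Theorem C.1** | strongly convex | $p\le2$ | speed $D/n$ | $\Theta(Tn^{-\min\{p-1,(2p-2)/(2p-1)\}})$ |

## 2 Related Work

**Dynamic regret with curvature.** The rate $T^{1/3}P^{2/3}$ comes from estimating sequences of bounded variation under light-tailed noise (Donoho and Johnstone, 1998; Baby and Wang, 2019). Baby and Wang (2021, 2022) extend it to adversarial curved losses. Y. Wang et al. (2026) and Y.-H. Wang et al. (2026) give dimension-free bounds for strongly convex losses. These adversarial results use exact gradients and lose logarithmic factors. Unlike our algorithm, they do not need to know $P$.

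**Heavy-tailed noise.** The closest work is Aggarwal (2026a). From its lower bounds we borrow the coordinate along a diameter, the rare large observation that keeps an oracle unbiased, and the use of a latent variable to concentrate the noise. Han and Wellner (2019) find the exponents of (1.2), including the threshold of three moments, for offline least squares over classes with entropy exponent one. Their rate describes one estimator, whereas ours limits every learner.

**Costs of adaptation.** Aggarwal (2026b) proves a logarithmic price for interval regret with convex losses and conditional moments. At $p=2$, Theorem 6.5 has the form of the trade-off of Garivier and Moulines (2011) for switching bandits. There the learner must explore in order to see a change. Here all queries are equally informative.

**Algorithmic ingredients.** Cutkosky and Orabona (2018) exploit strong convexity by centering a comparator-adaptive learner at an average of past plays. Our correction follows the mirror descent template of Jacobsen and Cutkosky (2022), which has a radial regularizer and a composite penalty. Vural et al. (2022) use power regularizers against heavy tails. We enforce the constraint by the reduction of Cutkosky (2020).

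## 3 Problem Setup

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter $D>0$, and let $T\ge2$. Each loss $\ell_t$ is fixed in advance and has a measurable subgradient selection $s_t$ with $\|s_t\|\le G$ and
$$
\ell_t(u)\ge\ell_t(x)+\langle s_t(x),u-x\rangle+\tfrac\mu2\|u-x\|^2\qquad(x,u\in\mathcal X).
$$
These conditions force $\mu\le2G/D$. We assume $0<\mu\le G/D$ throughout.

Let $\mathcal F_t$ be generated by the learner's seed and the observations $g_1,\dots,g_t$. The learner plays an $\mathcal F_{t-1}$-measurable $x_t\in\mathcal X$ and sees only $g_t=s_t(x_t)+\epsilon_t$. Fix $p>1$ and $\sigma\ge0$. An oracle is *admissible* if, for every learner and every $t$,
$$
\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E\|\epsilon_t\|^p\le\sigma^p.\tag{3.1}
$$
For a deterministic comparator $u_{1:T}\in\mathcal X^T$, put $R_T=\sum_t(\ell_t(x_t)-\ell_t(u_t))$ and $e_t=\|x_t-u_t\|$. Always $R_T\le GDT$. Strong convexity and unbiasedness give
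$$
\mathbb ER_T\le\mathbb E\mathcal L_T,\qquad \mathcal L_T=\sum_{t=1}^T\Bigl(\langle g_t,x_t-u_t\rangle-\tfrac\mu2e_t^2\Bigr).\tag{3.2}
$$
The minimax regret $\mathfrak R(P)$ is the infimum over learners of the supremum of $\mathbb ER_T$ over losses, admissible oracles, and comparators with $\sum_{t\ge2}\|u_t-u_{t-1}\|\le P$. The learner may know all parameters.

For $0\le P\le D(T-1)$, write $\Lambda=1+P/D$ and $n=T/\Lambda\ge1$. Let $\Gamma=G$ if $p\le2$ and $\Gamma=G+\sigma$ otherwise. The two terms of the rate in the abstract are $S(\Gamma)$ and $B$, where
$$
S(a)=D\Lambda\min\Bigl\{a\sqrt n,\ \Bigl(\frac{a^4n}{\mu D}\Bigr)^{1/3}\Bigr\},\qquad B=D\Lambda\,\sigma n^{1/p}.\tag{3.3}
$$
The second entry attains the minimum in $S(a)$ exactly when $a\le\mu D\sqrt n$. Unless stated otherwise, $\lesssim$ hides numerical constants.

We use one earlier regret bound.

**Proposition 3.1 (Aggarwal, 2026a, minimax theorem).** *For convex losses and $p\in(1,2]$, a restarted AdaGrad learner that is given $P$ satisfies $\mathbb ER_T\le3(GD\sqrt{T\Lambda}+B)$ for every admissible oracle and every comparator of path length at most $P$.*

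## 4 Algorithm

The algorithm is defined for $p\in(1,3]$. Set
$$
(\gamma,\ m,\ a_t)=\begin{cases}\bigl(1,\ \infty,\ \|g_t\|\mathbf 1\{\|g_t\|\le2G\}\bigr),&p\le2,\\ \bigl(1-2/p,\ p,\ \|g_t\|\bigr),&2<p\le3,\end{cases}
$$
so that $2/m=1-\gamma$. Let
$$
\kappa=2+\frac1\gamma,\qquad \nu=\frac{\mu}{90\kappa},\qquad \lambda_0=\Bigl(\frac{\Gamma^4n}{\mu D}\Bigr)^{1/3}+\sigma n^{1/p},\qquad L=\Bigl\lceil\frac{\lambda_0^2}{\Gamma^2}\Bigr\rceil .
$$
Since $\Gamma\ge\mu D$, we have $\lambda_0\ge\Gamma n^{1/3}$. The *volatility* of a set $I$ of rounds is $Y(I)=L^{\gamma/2}\|(a_t)_{t\in I}\|_m$.

Time is cut into blocks of $L$ rounds, the last possibly shorter, and each block is cut into phases. A phase has a level $\lambda\ge\lambda_0$, which determines $W=\lambda/\nu\ge D$, $h=W/L$, and
$$
w(\zeta)=\frac{h^\gamma}{(h+\zeta)^{1+\gamma}}+\frac1{\sqrt{D\zeta}},\qquad \psi(y)=\lambda\int_0^{\|y\|}\!\!\int_0^rw(\zeta)\,d\zeta\,dr,\qquad \varphi_t(y)=\frac{2ha_t^2}{\lambda}\Bigl(1+\frac{\|y\|}h\Bigr)^{1+\gamma}.
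$$
Write $\mathrm{Br}(y',y)=\psi(y')-\psi(y)-\langle\nabla\psi(y),y'-y\rangle$.

**Algorithm 1.** At the start of a block, let $\bar x$ be the average play of the preceding block, or any point of $\mathcal X$ in the first block. Open a phase of level $\lambda_0$. Every phase starts with center $c_t=\bar x$ and correction $y_t=0$. In round $t$:

1. Play the Euclidean projection $x_t=\Pi_{\mathcal X}(c_t+y_t)$ and observe $g_t$.
2. Let $v_t$ be the unit vector along $c_t+y_t-x_t$, or zero if that vector vanishes. Put $\tilde g_t=g_t-\min\{0,\langle g_t,v_t\rangle\}v_t$.
3. Update
$$
c_{t+1}=c_t+\frac{\|x_t-c_t\|}{W}(x_t-c_t),\qquad y_{t+1}=\operatorname*{arg\,min}_{\|y\|\le D}\bigl\{\langle\tilde g_t,y\rangle+\varphi_t(y)+\mathrm{Br}(y,y_t)\bigr\}.
$$
4. If the block continues and the rounds of the current phase have volatility above $\lambda$, open a phase of level $2\lambda$ at round $t+1$.

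The center stays in $\mathcal X$ because $W\ge D$. Step 2 ensures
$$
\|\tilde g_t\|\le\|g_t\|,\qquad\langle g_t,x_t-u\rangle\le\langle\tilde g_t,c_t+y_t-u\rangle\quad(u\in\mathcal X).\tag{4.1}
$$
This is immediate if $\langle g_t,v_t\rangle\ge0$. Otherwise $\tilde g_t$ is the component of $g_t$ orthogonal to $v_t$. The right side then equals $\langle g_t,x_t-u\rangle+|\langle g_t,v_t\rangle|\langle v_t,x_t-u\rangle$, and $\langle v_t,x_t-u\rangle\ge0$ by the projection inequality.

## 5 Upper Bounds

**Theorem 5.1 (Regret of Algorithm 1).** *Let $p\in(1,3]$ and $\Gamma\le\mu D\sqrt n$. For every comparator of path length at most $P$,*
$$
\mathbb ER_T\le\mathbb E\mathcal L_T\lesssim\kappa^2\bigl(S(\Gamma)+B\bigr).
$$

The remaining parameter ranges are handled in the proof of Theorem 6.1. Sections 5.1–5.3 prove inequalities for every realization, and Section 5.4 takes expectations. For an interval $I$, let $P_I$ be the comparator's path length inside $I$, and let $E_I=\sum_{t\in I}e_t^2$.

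### 5.1 The center

Fix a phase $I$ and number its rounds $1,\dots,k$, where $k\le L$. Put
$$
f_t=u_t-c_t,\qquad Q=\|f_1\|+P_I+2E_I/W.
$$

**Lemma 5.2 (The centered comparator).** *We have $\max_{t\le k}\|f_t\|\le Q$, $\ \sum_{t<k}\|f_{t+1}-f_t\|\le3Q$, and $\sum_{t\le k}\|f_t\|^2\le5WQ$.*

*Proof.* In this proof set $u_{k+1}=u_k$, and take $c_{k+1}$ from step 3 before any reset. Let $r_t=\|x_t-c_t\|\le W$. Convexity of the norm and $\|f_t\|\ge r_t-e_t$ give
$$
\|u_t-c_{t+1}\|\le\|f_t\|-\frac{r_t}W(\|f_t\|-e_t)\le\|f_t\|-\frac{r_t(r_t-2e_t)}W\le\|f_t\|-\frac{r_t^2}{2W}+\frac{2e_t^2}W .
$$
Adding $\|u_{t+1}-u_t\|$ and summing yields $\|f_{j+1}\|+\sum_{t\le j}r_t^2/(2W)\le Q$ for $0\le j\le k$. This proves the first claim and $\sum_t r_t^2\le2WQ$. The second follows because $\|c_{t+1}-c_t\|=r_t^2/W$. The third follows from $\|f_t\|^2\le2r_t^2+2e_t^2$ and $2E_I\le WQ$. ∎

### 5.2 The correction

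Large observations will be charged to
$$
\omega_t=D\lambda_0\bigl[(G/\lambda_0)^3+(\|\epsilon_t\|/\lambda_0)^p\bigr].
$$
Since $\|g_t\|\le2\max\{G,\|\epsilon_t\|\}$ and $\min\{x,x^3\}\le x^p$ for $x\ge0$,
$$
D\min\{\|g_t\|,\|g_t\|^3/\lambda^2\}\le8\omega_t.\tag{5.1}
$$
If $a_t\ne\|g_t\|$, then $p\le2$ and $\|g_t\|\le2\|\epsilon_t\|$. In that case $\min\{x,x^2\}\le x^p$ gives
$$
D\min\{\|g_t\|,\|g_t\|^2/\lambda\}\le4\omega_t.\tag{5.2}
$$

**Lemma 5.3 (Stability).** *If $\|y\|,\|y'\|\le D$, then $\|\nabla\psi(y)\|\le\kappa\lambda$ and*
$$
\langle\tilde g_t,y-y'\rangle-\mathrm{Br}(y',y)\le64\omega_t+\min\{\varphi_t(y'),\ 3\lambda\|y'\|\}.\tag{5.3}
$$

*Proof.* The gradient bound follows from $\int_0^Dw\le1/\gamma+2$.

Assume $y\ne y'$, and put $\rho=\max\{\|y\|,\|y'\|\}$ and $\delta=\|y-y'\|\le2D$. At a point of norm $r>0$, the Hessian of $\psi$ has radial eigenvalue $\lambda w(r)$ and tangential eigenvalues $\lambda r^{-1}\int_0^rw$. All are at least $\lambda w(r)$, because $w$ decreases. The gradient is continuous at the origin, so integration along the segment gives $\mathrm{Br}(y',y)\ge\frac\lambda2w(\rho)\delta^2$. The left side of (5.3) is therefore at most
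$$
X=\|g_t\|\delta-\tfrac\lambda2w(\rho)\delta^2 .
$$

Suppose $\|y\|>2\|y'\|$. Then $\rho\le2\delta$, and the second term of $w$ gives $X\le\delta(\|g_t\|-\lambda\sqrt{\delta/(8D)})$. This is positive only if $\delta\le8D\|g_t\|^2/\lambda^2$. Together with $\delta\le2D$ and (5.1), this shows $X\le64\omega_t$.

Suppose instead that $\|y\|\le2\|y'\|$. We check both entries of the minimum.

- *First entry.* If $a_t=\|g_t\|$, use $w(\rho)\ge(4h)^{-1}(1+\|y'\|/h)^{-1-\gamma}$ to get $X\le\|g_t\|^2/(2\lambda w(\rho))\le\varphi_t(y')$. Otherwise use $w(\rho)\ge1/D$ and (5.2) to get $X\le\min\{2D\|g_t\|,D\|g_t\|^2/(2\lambda)\}\le8\omega_t$.
- *Second entry.* If $\|g_t\|\le\lambda$, then $X\le\lambda\delta\le3\lambda\|y'\|$. Otherwise $X\le2D\|g_t\|\le16\omega_t$ by (5.1). ∎

### 5.3 Summing over phases

For a block $J$, let $\lambda_J$ be the level of its last phase and let $J^-$ be the preceding block. Put $\widehat P_J=P_{J^-\cup J}$. For the first block put $\widehat P_J=D+P_J$ and $E_{J^-}=0$. The numbers $\widehat P_J$ are deterministic, and $\sum_J\widehat P_J\le D+2P\le2D\Lambda$.

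**Proposition 5.4 (Pathwise bound).** *For every realization, $\lambda_J\le\max\{\lambda_0,2Y(J)\}$ and*
$$
\mathcal L_T\le15\kappa\sum_J\Bigl(2\lambda_J\widehat P_J+\frac{3\lambda_J^2}{\nu L}\Bigr)+64\sum_{t=1}^T\omega_t.\tag{5.4}
$$

*Proof.* If $\lambda_J>\lambda_0$, the preceding phase in $J$ had volatility above $\lambda_J/2$. This proves the first claim.

Fix a phase, numbered as in Section 5.1. Since $\|f_t\|\le D$, the optimality condition in step 3 and the three-point identity give, for $t<k$,
$$
\langle\tilde g_t,y_{t+1}-f_t\rangle\le\mathrm{Br}(f_t,y_t)-\mathrm{Br}(f_t,y_{t+1})-\mathrm{Br}(y_{t+1},y_t)+\varphi_t(f_t)-\varphi_t(y_{t+1}).
$$
Adding (5.3) with $(y,y')=(y_t,y_{t+1})$ yields
$$
\langle\tilde g_t,y_t-f_t\rangle\le\mathrm{Br}(f_t,y_t)-\mathrm{Br}(f_t,y_{t+1})+\varphi_t(f_t)+64\omega_t .
$$
In the last round the observation may be arbitrarily large. There we apply (5.3) with $(y,y')=(y_k,f_k)$:
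$$
\langle\tilde g_k,y_k-f_k\rangle\le\mathrm{Br}(f_k,y_k)+3\lambda Q+64\omega_k.
$$
We have $\mathrm{Br}(f_1,0)\le\kappa\lambda Q$, and $\mathrm{Br}(\cdot,y)$ is $2\kappa\lambda$-Lipschitz on the ball of radius $D$. By Lemma 5.2, the Bregman terms sum to at most $7\kappa\lambda Q$.

To bound the penalties, let $b_t=1+\|f_t\|/h$ and $\bar b=1+Q/h$. Lemma 5.2 and $W=Lh$ give $b_t\le\bar b$ and $\sum_tb_t^2\le2L+10LQ/h\le10L\bar b$. The first $k-1$ rounds have volatility at most $\lambda$. Hölder's inequality therefore gives
$$
\sum_{t<k}a_t^2b_t^{1+\gamma}\le\bar b^{1-\gamma}\sum_{t<k}a_t^2b_t^{2\gamma}\le\bar b^{1-\gamma}\|(a_t)_{t<k}\|_m^2(10L\bar b)^\gamma\le10\lambda^2\bar b .
$$
Hence $\sum_{t<k}\varphi_t(f_t)\le20\lambda(Q+h)$. Using (4.1) and $\kappa\ge3$,
$$
\sum_{t\in I}\langle g_t,x_t-u_t\rangle\le15\kappa\lambda(Q+h)+64\sum_{t\in I}\omega_t.\tag{5.5}
$$

Now $\lambda(Q+h)=\lambda(\|f_1\|+P_I)+2\nu E_I+\lambda^2/(\nu L)$. Every phase of a block $J$ other than the first starts at the average play of $J^-$. The triangle and Cauchy–Schwarz inequalities then give
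$$
\|f_1\|+P_I\le\sqrt{E_{J^-}/L}+\widehat P_J,
$$
and this also holds in the first block. The levels used in $J$ sum to at most $2\lambda_J$, and their squares sum to at most $2\lambda_J^2$. Also $2\lambda_J\sqrt{E_{J^-}/L}\le\nu E_{J^-}+\lambda_J^2/(\nu L)$. Summing over all phases,
$$
\sum\lambda(Q+h)\le3\nu\sum_{t=1}^Te_t^2+\sum_J\Bigl(2\lambda_J\widehat P_J+\frac{3\lambda_J^2}{\nu L}\Bigr).
$$
Insert this into the sum of (5.5) and use $45\kappa\nu=\mu/2$. ∎

### 5.4 Proof of Theorem 5.1

If $p\le2$, then $Y(J)^2\le4G^2L$. If $p>2$, the inequalities of Jensen and Minkowski give
$$
\mathbb EY(J)^2\le L^{1-2/p}\Bigl(\sum_{t\in J}\mathbb E\|g_t\|^p\Bigr)^{2/p}\le\Gamma^2L.
$$
Since $L\le2\lambda_0^2/\Gamma^2$, in both cases $\mathbb E\lambda_J^2\le33\lambda_0^2$.

We bound the three sums in (5.4). First, $\widehat P_J$ is deterministic, so $\mathbb E\sum_J\lambda_J\widehat P_J\lesssim\lambda_0D\Lambda$. Second, $\lambda_0\ge\max\{Gn^{1/3},\sigma n^{1/p}\}$ gives $\mathbb E\sum_t\omega_t\le2\lambda_0D\Lambda$. Third, there are at most $T/L+1$ blocks, so
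$$
\mathbb E\sum_J\frac{\lambda_J^2}{\nu L}\lesssim\kappa\Bigl(\frac{T\Gamma^4}{\mu\lambda_0^2}+\frac{\Gamma^2}\mu\Bigr)\le\kappa(\lambda_0D\Lambda+\lambda_0D).
$$
The last step uses $\lambda_0^3\ge\Gamma^4n/(\mu D)\ge(\Gamma^2/(\mu D))^3$, which holds because $\Gamma\le\mu D\sqrt n$. Thus $\mathbb E\mathcal L_T\lesssim\kappa^2\lambda_0D\Lambda=\kappa^2(S(\Gamma)+B)$. ∎

**Remark 5.5 (Conditional moments).** Fix $G,\sigma,\mu,D>0$ and $p\in(1,3)$, and suppose $\mathbb E[\|\epsilon_t\|^p\mid\mathcal F_{t-1}]\le\sigma^p$. Clip $g_t$ to norm $\tau=n^{3/(7p-3)}$. The clipped vector has conditional bias $O(\tau^{1-p})$ and third moment at most $\bar\sigma^3$, where $\bar\sigma=\Theta(\tau^{1-p/3})=o(\sqrt n)$.

The bound on $\mathbb E\mathcal L_T$ used only $\|g_t\|\le G+\|\epsilon_t\|$ and the moment bound. For large $n$ it therefore applies to the clipped vectors, with $(3,\bar\sigma,\mu/2)$ in place of $(p,\sigma,\mu)$. The unused term $-\frac\mu4e_t^2$ absorbs the bias at a cost of $O(\tau^{2-2p})$ per round. Hence
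$$
\mathbb ER_T=O\bigl(T\bar\sigma^{4/3}n^{-2/3}+T\tau^{2-2p}\bigr)=O\bigl(Tn^{-6(p-1)/(7p-3)}\bigr).
$$
We do not claim that this is optimal, but it is polynomially smaller than $B=\Theta(Tn^{-(p-1)/p})$. For convex losses the two moment conditions have the same minimax rate (Aggarwal, 2026a). By the next section, curvature separates them.

## 6 Lower Bounds

**Theorem 6.1 (Minimax regret).** *For every compact convex domain of diameter $D>0$, every $p>1$, $\sigma\ge0$, $0<\mu\le G/D$, and $P\in[D,D(T-1)]$,*
$$
c\min\{S(\Gamma)+B,\ GDT\}\le\mathfrak R(P)\le C_p\min\{S(\Gamma)+B,\ GDT\}.
$$
*The constant $c>0$ is numerical. The constant $C_p$ is numerical for $p\le2$ and for $p\ge3$, and is $O((p-2)^{-2})$ in between.*

The proof follows Lemma 6.4. Choose two points of $\mathcal X$ at distance $D$ and write them as $o\pm\frac D2v$ with $\|v\|=1$. Let $z(x)=\langle v,x-o\rangle$. Every $x\in\mathcal X$ is within $D$ of both points. Hence $|z(x)|\le D/2$ and, by the parallelogram law, $\|x-o\|\le\frac{\sqrt3}2D\le\frac78D$.

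**Lemma 6.2 (Two quadratics).** *For $0<b\le G/8$ and $\theta=\pm1$, let*
$$
F_\theta(x)=\tfrac\mu2\|x-o\|^2-\theta bz(x),\qquad r=\min\{D/2,\ b/\mu\}.
$$
*On $\mathcal X$, the gradient of $F_\theta$ has norm at most $G$, and $o+\theta rv$ is a minimizer. The excess losses $\Delta_\theta=F_\theta-\min_{\mathcal X}F_\theta$ satisfy*
$$
\Delta_+(x)+\Delta_-(x)\ge br\qquad(x\in\mathcal X).\tag{6.1}
$$
*If $b=G/8$, then $r\ge D/8$.*

*Proof.* The gradient has norm at most $\frac78\mu D+b\le G$. We have $F_\theta\ge\frac\mu2z^2-\theta bz$, with equality on the chosen diameter. Over $|z|\le D/2$ this bound is smallest at $z=\theta r$, where it is at most $-br/2$. Since $F_++F_-\ge0$, (6.1) follows. The last claim uses $G\ge\mu D$. ∎

A *decoy of sign $\theta$* on a slot of $M$ consecutive rounds is the noise
$$
\epsilon_t=2\theta b(1-2M\beta_t)v,
$$
where the $\beta_t$ are independent Bernoulli variables of mean $1/(2M)$. It has mean zero, and
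$$
\mathbb E\|\epsilon_t\|^p\le(2b)^p\bigl(1+(2M)^{p-1}\bigr)\le(4bM)^p/M.\tag{6.2}
$$
The decoy *succeeds* if all its $\beta_t$ vanish, which has probability at least $1/2$. A successful decoy turns $\nabla F_\theta(x)$ into exactly $\nabla F_{-\theta}(x)$ at every $x$.

**Theorem 6.3 (The noise term survives curvature).** *Under the assumptions of Theorem 6.1,*
$$
\mathfrak R(P)\ge2^{-14}\min\{B,\ GDT\}.
$$
*This holds even if each loss is $F_+$ or $F_-$ with $b=G/8$, the comparator is the sequence of minimizers, and the noise has a known law that depends on neither the loss sequence nor the queries.*

*Proof.* The comparator minimizes each loss, so every round has nonnegative regret. Let
$$
K=\lfloor P/D\rfloor\ge\Lambda/3,\qquad H=\lfloor T/K\rfloor\ge n/2,\qquad M_*=\min\Bigl\{\frac H2,\ \frac{\sigma(H/2)^{1/p}}{4b}\Bigr\}.
$$
A loss sequence with at most $K$ changes of sign has minimizers of path length at most $2rK\le P$. Moreover $bM_*\ge\frac1{32}\min\{Gn,\sigma n^{1/p}\}$, so
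$$
KM_*br\ge\tfrac1{768}\min\{B,GDT\}.\tag{6.3}
$$
It suffices to give a distribution over such sequences with expected regret at least $KM_*br/16$. Some fixed sequence then forces at least this much.

If $M_*<1$, use no noise. Draw independent uniform signs in the first $K$ rounds and keep the last sign afterwards. By (6.1), the expected regret is at least $Kbr/2$.

Now let $M_*\ge1$. Put $M=\lfloor M_*\rfloor\ge M_*/2$ and $N=\lfloor H/M\rfloor\ge2$, so that $H/2\le NM\le H$. Form $K$ epochs, each with $N$ slots of $M$ rounds. Any leftover rounds keep the last loss and have no noise.

Epoch $k$ has the deterministic sign $\theta=(-1)^{k-1}$. In each epoch draw two slots $U$ and $V$, uniformly and independently of everything else. The loss is $F_\theta$ before slot $U$ and $F_{-\theta}$ from the start of slot $U$ on. The oracle adds a decoy of sign $\theta$ in slot $V$ and no noise elsewhere. Thus the variables $U$ select the loss sequence, while the variables $V$ and $\beta_t$ are the oracle's own randomness.

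Fix the variables $U$. Given the seed, all the variables $V$, and the earlier Bernoulli variables, $\epsilon_t$ has mean zero. These variables determine the learner's history, so the oracle is conditionally unbiased. Any given round lies in a decoy with probability at most $1/N$. By (6.2),
$$
\mathbb E\|\epsilon_t\|^p\le\frac{(4bM)^p}{NM}\le\frac{\sigma^pH/2}{NM}\le\sigma^p.
$$
The oracle is therefore admissible for every loss sequence in the family.

Fix an epoch and two slots $i<j$. Couple the runs with $(U,V)=(i,j)$ and $(U,V)=(j,i)$ by giving them the same seed and the same earlier epochs. Their observations agree before slot $i$. In slot $i$, the first run has loss $F_{-\theta}$ and no noise, and the second has loss $F_\theta$ and a decoy.

If this decoy succeeds, induction on the rounds shows that the runs make the same plays throughout slot $i$. By (6.1), their regrets in that slot then add up to at least $Mbr$. So their expected regrets in the epoch add up to at least $Mbr/2$. Averaging over $(U,V)$, the expected regret of the epoch is at least
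$$
\frac1{N^2}\binom N2\frac{Mbr}2\ge\frac{Mbr}8 .
$$
Summing over the epochs gives $KM_*br/16$, and (6.3) completes the proof. ∎

The other term follows from the standard testing argument for bounded variation. Appendix A gives the proof with all parameters.

**Lemma 6.4 (Exact gradients or bounded noise).** *Under the assumptions of Theorem 6.1, $\mathfrak R(P)\gtrsim\min\{S(\Gamma),GDT\}$.*

*Proof of Theorem 6.1.* Theorem 6.3 and Lemma 6.4 give the lower bound. Every learner has regret at most $GDT$, so it remains to attain $S(\Gamma)+B$.

If $\Gamma>\mu D\sqrt n$, then $S(\Gamma)=\Gamma D\sqrt{T\Lambda}$. Proposition 3.1 with moment order $\min\{p,2\}$ gives the bound.

If $\Gamma\le\mu D\sqrt n$ and $p\le3$, apply Theorem 5.1. Here $\kappa=3$ for $p\le2$ and $\kappa=2+p/(p-2)$ otherwise. For $p>3$, apply the same theorem with moment order $3$. Its noise term $D\Lambda\sigma n^{1/3}$ is at most $S(\Gamma)$, because $\Gamma\ge\max\{\sigma,\mu D\}$. ∎

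A single decoy also limits adaptation to $P$.

**Theorem 6.5 (Static regret against one switch).** *Let $GD\le R\le GDT/256$. Suppose a learner has expected regret at most $R$ whenever the gradients are exact and the comparator changes at most once. Then, for some admissible oracle and a loss that never changes, its expected regret against the minimizer is at least*
$$
\frac R2\min\Bigl\{1,\ \frac T2\Bigl(\frac{\sigma D}{128R}\Bigr)^p\Bigr\}.
$$

*Proof.* Take $b=G/8$ and $M=\lceil2R/(br)\rceil$. Since $GD/64\le br\le GD/16$, we have $M\le4R/(br)\le T$ and $4bM\le128R/D$. Form $N=\lfloor T/M\rfloor$ slots, so that $NM\ge T/2$.

In the $i$-th noiseless run, the loss is $F_+$ before slot $i$ and $F_-$ from the start of that slot on. The hypothesis bounds the expected sum of $\Delta_-(x_t)$ over slot $i$ by $R$. By (6.1), the expected sum of $\Delta_+(x_t)$ over that slot is at least $Mbr-R\ge R$.

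Now let the loss be $F_+$ throughout. The oracle places at most one decoy of sign $+1$, choosing each slot with probability
$$
\pi=\min\{1/N,\ \sigma^pM/(4bM)^p\}.
$$
It is conditionally unbiased as in Theorem 6.3, and (6.2) gives the moment bound. Given a successful decoy in slot $i$, the plays through that slot have the same law as in the $i$-th noiseless run. The expected regret is therefore at least $N\pi R/2$, which implies the claim. ∎

**Corollary 6.6 (Price of an unknown path length).** *Fix $G,\sigma,\mu,D>0$ and $p\in(1,2]$, and let constants depend on them. Let $T$ be large, and put $Z_T=\sum_{t\le T}t^{1-p}$.*

*(a) For $T^{1/p}\le R\le GDT/256$, regret at most $R$ for budget $P=D$ forces worst-case static regret $\Omega(T/R^{p-1})$. One learner has regret $O(R)$ for $P=D$ and $O(T/R^{p-1}+Z_T)$ for $P=0$. For $p<2$ the term $Z_T$ is absorbed.*

*(b) If a learner is within a factor $\chi$ of both $\mathfrak R(0)$ and $\mathfrak R(D)$, then $\chi=\Omega(T^{(1-1/p)^2})$ for $p<2$, and $\chi=\Omega(T^{1/4}/\sqrt{\log T})$ for $p=2$.*

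The proof is in Appendix B. At $p=2$, part (a) shows that static regret $O(\log T)$ forces regret $\Omega(T/\log T)$ for $P=D$. By Theorem 6.5 this already happens with one switch and exact gradients.

## 7 Conclusion

Under an unconditional moment bound and with $P\ge D$, strong convexity improves the first term of (1.1) and leaves the noise term intact. For fixed problem constants it gives no gain when $p\le2$, a partial gain when $2<p<3$, and the exact-gradient rate when $p\ge3$. For $p\le2$ it also rules out a learner that is rate-optimal for every $P\ge0$.

Algorithm 1 uses the problem parameters, and we have not determined whether it needs them when $P\ge D$. We also leave open the budgets $0<P<D$, and whether $C_p$ must grow as $p\downarrow2$.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## Appendix A. Proof of Lemma 6.4

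Fix $a\ge G/8$ and apply Lemma 6.2 with
$$
b=\min\{b_*,G/8\},\qquad b_*=\tfrac14\max\bigl\{a/\sqrt n,\ (\mu Da^2/n)^{1/3}\bigr\}.
$$
Since $\mu D\le8a$, the ratio $\varepsilon=b/a$ is at most $1/2$. Also $b^2r\le\min\{b_*^2D/2,\ b_*^3/\mu\}\le a^2D/(32n)$.

Cut time into blocks of length $M=\lceil4rn/D\rceil$, the last possibly shorter. Then $(M-1)\varepsilon^2\le1/8$. Give each block an independent uniform sign $\theta$ and the comparator $o+\theta rv$. The path length is at most $2rT/M\le D\Lambda/2\le P$. Given the block signs, draw independent $\xi_t\in\{\pm1\}$ of mean $\theta\varepsilon$, and reveal
$$
g_t=\mu(x_t-o)-a\xi_tv.
$$
Before any round the learner has seen at most $M-1$ of the $\xi_t$ in the current block. The relative entropy between their two possible laws is at most
$$
(M-1)\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le4(M-1)\varepsilon^2\le\frac12.
$$
By Pinsker's inequality the total variation distance is at most $1/2$. Thus (6.1) gives $\mathbb E\Delta_\theta(x_t)\ge br/4$. If $b=b_*$, then $Tbr\ge S(a)/16$. If $b=G/8$, then $Tbr\ge GDT/64$. Hence
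$$
\sum_t\mathbb E\Delta_\theta(x_t)\ge\tfrac1{256}\min\{S(a),GDT\}.\tag{A.1}
$$

These observations arise from admissible instances in two ways.

- For $a=G/8$, they are exact gradients of the losses $\frac\mu2\|x-o\|^2-a\xi_tz(x)$. Given the block signs and the past, such a loss has mean $F_\theta$. So the expected regret equals the left side of (A.1), and we fix a worst realization of all the signs.
- For $\sigma\ge G$ and $a=\sigma/2$, they are unbiased gradients of $F_\theta$ with noise of norm at most $\sigma$. We fix a worst realization of the block signs.

Use the second choice if $p>2$ and $\sigma\ge G$, and the first otherwise. In each case $a\ge\Gamma/16$, so $S(a)\ge16^{-4/3}S(\Gamma)$. ∎

## Appendix B. Proof of Corollary 6.6

The lower bound in (a) is Theorem 6.5. For the upper bound we follow Zinkevich (2003) and Liu (2025). Run $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_tg_t)$ with $1/\eta_t=\min\{\mu t,R\}$. With $\delta_t=\|x_{t+1}-x_t\|\le D$, the projection inequality gives
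$$
\langle g_t,x_t-u_t\rangle\le\frac{e_t^2-\|x_{t+1}-u_t\|^2}{2\eta_t}+\|g_t\|\delta_t-\frac{\delta_t^2}{2\eta_t}.
$$
The last two terms together are at most $\min\{\eta_t\|g_t\|^2,D\|g_t\|\}\le\eta_t^{p-1}D^{2-p}\|g_t\|^p$. Moreover $e_{t+1}^2-\|x_{t+1}-u_t\|^2\le2D\|u_{t+1}-u_t\|$, and $1/\eta_t$ grows from zero by at most $\mu$ per round. Summing and using (3.2),
$$
\mathbb ER_T\le DPR+D^{2-p}(G+\sigma)^p\bigl(TR^{1-p}+\mu^{1-p}Z_T\bigr).
$$
Here $Z_T=\Theta(T^{2-p})$ for $p<2$ and $Z_T=\Theta(\log T)$ for $p=2$. This proves (a). With $1/\eta_t=\mu t$ and $P=0$, the same computation gives $\mathfrak R(0)=O(Z_T)$.

For (b), Theorem 6.1 gives $\mathfrak R(D)=O(T^{1/p})$. So the learner has regret at most $R=C\chi T^{1/p}$ for $P=D$, with a constant $C\ge1$. If $R>GDT/256$, then $\chi=\Omega(T^{1-1/p})$ and we are done. Otherwise (a) gives $\chi Z_T=\Omega(T/R^{p-1})$. This is $\chi^p=\Omega(T^{1/p}/Z_T)$, as claimed. ∎

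## Appendix C. Comparators of Bounded Speed

Here $G,\sigma,\mu,D>0$ and $p\in(1,2]$ are fixed, and all implied constants may depend on them. We now let $n$ be an integer.

**Theorem C.1 (Bounded speed).** *Let $2\le n\le\sqrt T$. The minimax regret over comparators with $\|u_t-u_{t-1}\|\le D/n$ for all $t$ is*
$$
\Theta\bigl(Tn^{-(p-1)}\bigr)\ \text{ for }p\le\tfrac32,\qquad\Theta\bigl(Tn^{-(2p-2)/(2p-1)}\bigr)\ \text{ for }p\ge\tfrac32 .
$$

Both rates are polynomially smaller than the rate $Tn^{-(p-1)/p}$ for the corresponding path-length budget. At $p=2$ the exponent is the familiar $2/3$ for tracking a drifting minimizer (Cutler et al., 2023).

*Proof of the lower bound.* Take an even $M\in[2,2n]$, and form $\lfloor T/M\rfloor$ slots with independent uniform signs $\theta$. In round $j$ of a slot, let
$$
\zeta_j=\frac D{2n}\min\{j,M-j\},\qquad u_t=o+\theta\zeta_jv,\qquad \ell_t(x)=\tfrac\mu2\|x-u_t\|^2 .
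$$
Leftover rounds have $u_t=o$ and no noise.

The oracle masks each slot independently with probability $\pi$. In a masked slot it adds the noise $\mu\theta\zeta_j(1-2M\beta_t)v$, with $\beta_t$ as in a decoy. This noise is conditionally unbiased. As in (6.2), its unconditional $p$-th moment is $O(\pi M^{2p-1}/n^p)$. So the oracle is admissible for some $\pi=\Theta(\min\{1,n^p/M^{2p-1}\})$.

With probability at least $\pi/2$, a slot is masked and all its $\beta_t$ vanish. The observations in it are then $\mu(x_t-o)$, and the plays in it are independent of $\theta$. On this event the slot has expected regret at least $\frac\mu2\sum_j\zeta_j^2=\Theta(M^3/n^2)$. The total is $\Omega(T\pi M^2/n^2)$, and we fix a worst realization of the signs. The choices $M=2n$ and $M=2\lceil n^{p/(2p-1)}\rceil$ give the two rates.

*Proof of the upper bound.* We follow the leader over paths. Add rounds $1-n,\dots,0$ in which $g_t=0$, $x_t$ is one fixed point of $\mathcal X$, and $u_t=u_1$. Let $\mathcal W$ be the compact convex set of paths $(y_t)_{t=1-n}^T$ in $\mathcal X$ of speed at most $D/n$. For an integer $k\in[1,n]$, define
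$$
\Phi_t(y)=\sum_{j<t}\Bigl(\langle g_j,y_j-x_j\rangle+\tfrac\mu2\|y_j-x_j\|^2\Bigr)+\frac{\mu k^2}2\sum_{j=2-n}^T\|y_j-y_{j-1}\|^2.
$$
Let $y^t$ be its unique minimizer on $\mathcal W$, and play $x_t=y^t_t$. Since $\min\Phi_1=0$,
$$
\mathcal L_T=\Phi_1(u)-\Phi_{T+1}(u)\le\Phi_1(u)+\sum_{t=1}^T(\min\Phi_t-\min\Phi_{t+1}),\qquad \Phi_1(u)=O(n+Tk^2/n^2).
$$

Fix $y\in\mathcal W$, and put $f=y-y^t$ and $\zeta=\|f_t\|\le D$. The function $\Phi_t$ is quadratic, so optimality of $y^t$ gives
$$
\Phi_t(y)-\Phi_t(y^t)\ge\frac\mu2\Bigl[\sum_{j<t}\|f_j\|^2+k^2\sum_j\|f_j-f_{j-1}\|^2\Bigr].
$$
Either $\|f_j\|\ge\zeta/2$ at all $k$ indices preceding $t$, or Cauchy–Schwarz gives $\sum_j\|f_j-f_{j-1}\|^2\ge\zeta^2/(4k)$. In both cases the bracket is at least $k\zeta^2/4$. Also $f$ has speed at most $2D/n$, so $\|f_j\|\ge\zeta/2$ at the $\lfloor n\zeta/(4D)\rfloor$ indices preceding $t$. Since $k\ge1$, these two bounds show that the bracket is $\Omega(\max\{k\zeta^2,n\zeta^3\})$.

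As $\Phi_{t+1}(y)\ge\Phi_t(y)-\|g_t\|\zeta$, maximizing over $\zeta\in[0,D]$ yields
$$
\min\Phi_t-\min\Phi_{t+1}\le C\min\bigl\{\|g_t\|,\ \|g_t\|^{3/2}n^{-1/2},\ \|g_t\|^2/k\bigr\}.
$$
For $p\le3/2$, a weighted geometric mean of the first two entries bounds the minimum by $\|g_t\|^pn^{1-p}$, and we take $k=1$. For $p\ge3/2$, the last two entries bound it by $\|g_t\|^pk^{3-2p}n^{p-2}$, and we take $k=\lceil n^{p/(2p-1)}\rceil$. Taking expectations and using (3.2) gives the stated rates, because the start-up term satisfies $n\le T/n$. ∎

## References

- V. Aggarwal (2026a). Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073.
- V. Aggarwal (2026b). Parameter-free interval-dynamic regret under heavy-tailed noise. arXiv:2610.02258.
- D. Baby and Y.-X. Wang (2019). Online forecasting of total-variation-bounded sequences. NeurIPS.
- D. Baby and Y.-X. Wang (2021). Optimal dynamic regret in exp-concave online learning. COLT.
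- D. Baby and Y.-X. Wang (2022). Optimal dynamic regret in proper online learning with strongly convex losses and beyond. AISTATS.
- A. Cutkosky (2020). Parameter-free, dynamic, and strongly-adaptive online learning. ICML.
- A. Cutkosky and F. Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. COLT.
- J. Cutler, D. Drusvyatskiy, and Z. Harchaoui (2023). Stochastic optimization under distributional drift. JMLR.
- D. Donoho and I. Johnstone (1998). Minimax estimation via wavelet shrinkage. Annals of Statistics.
- A. Garivier and E. Moulines (2011). On upper-confidence bound policies for switching bandit problems. ALT.
- Q. Han and J. Wellner (2019). Convergence rates of least squares regression estimators with heavy-tailed errors. Annals of Statistics.
- A. Jacobsen and A. Cutkosky (2022). Parameter-free mirror descent. COLT.
- Z. Liu (2025). Online convex optimization with heavy tails: old algorithms, new regrets, and applications. arXiv:2508.07473.
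- N. M. Vural, L. Yu, K. Balasubramanian, S. Volgushev, and M. Erdogdu (2022). Mirror descent strikes again: optimal stochastic convex optimization under infinite noise variance. COLT.
- Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang (2026). From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968.
- Y.-H. Wang, P. Zhao, and Z.-H. Zhou (2026). On the relation between interval regret and dynamic regret. arXiv:2609.34423.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.
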